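# How Much Can Robust Data Collection Gain? Tight Limits for Online Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavior policy search lowers the variance of policy evaluation by choosing how data are collected. A recent robust version minimizes the worst-case variance over a set of transition functions. With known transitions, the gain over on-policy Monte Carlo can be unbounded. In this work, we determine how much of it survives when each transition may be arbitrary with probability $\delta$. For total-variation and contamination balls, no behavior policy and no estimator gains more than $O(1/\delta)$, whatever the horizon $T$ and the number of states. For convex sets containing such a ball the limit is $O(\log^2T/\delta)$, and for arbitrary sets containing one it is $O(T/\delta)$. Importance sampling attains all three limits, the second when $T\ge\delta^{-2}$. On a contamination ball with $T\ge1+1/\delta$, we further show that the choice of behavior policy itself is worth at most $O(\delta^{-1/2})$, which is also tight.

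## 1 Introduction

The simplest way to evaluate a policy in reinforcement learning is to run it and average the returns. Behavior policy search (BPS) instead runs a different policy, chosen so that an off-policy estimator has small variance (Hanna et al., 2017). In a known deterministic environment, this variance can even be zero.

A behavior policy tuned in a simulator, however, is deployed under different dynamics. Chen et al. (2026) therefore minimize the largest variance over an uncertainty set. Given an approximate inner maximizer, they prove that their double-loop algorithm approaches the best linear-softmax behavior policy. Their theorem does not say how good that optimum is. It also leaves open how much richer policies, adaptive sampling or better estimators could add.

We answer these questions in their model, with one transition function fixed for the whole episode and no mixing assumption. Call the ratio between the worst-case error of on-policy Monte Carlo and that of a competitor the *gain*. We make four contributions. **(1)** On total-variation and contamination balls of radius $\delta$, the gain of every method is $O(1/\delta)$. The proof uses a variance inequality that applies to Markov chains that do not mix (Section 4.2). **(2)** We bound the gain on convex and on arbitrary sets (Section 4.3). **(3)** On contamination balls, on-policy sampling with one explicit baseline is within $O(\delta^{-1/2})$ of minimax optimal. It is within a constant if the simulator is nearly deterministic (Section 5). **(4)** We construct matching examples, including one in which the factor $\log^2T$ is necessary (Section 6).

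## 2 Related Work

**Behavior Policy Search.** Hanna et al. (2017), Zhong et al. (2022), Mukherjee et al. (2022) and Liu and Zhang (2024) design data collection for a fixed environment. Liu et al. (2025) optimize a behavior policy and a baseline together. Douglas et al. (2026) derive optimal logging policies for importance weighting in contextual bandits, including under unknown rewards. The closest work is Chen et al. (2026), whose objective we study. We know of no earlier limit on its gain in terms of the level of uncertainty.

**Lower Bounds for Policy Evaluation.** Jiang and Li (2016) and Wang et al. (2017) prove lower bounds for a given behavior policy. Ours hold for all data-collection rules and are relative to on-policy Monte Carlo on the same instance. We use Le Cam's two-point method and the contamination model of Huber (1964). The estimator in Section 5 is an on-policy doubly robust estimator (Jiang and Li, 2016) with a particular baseline.

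**Variance of Markov Chain Sums.** We rely on martingale approximation (Gordin, 1969). The multiscale argument for convex sets adapts the resolvent method of Maxwell and Woodroofe (2000), whose summability condition Peligrad and Utev (2005) proved optimal. It loses a factor $\log^2T$, which we remove for balls. Bounds in the style of Dobrushin (1956) need all pairs of transition rows to overlap. Our inequality needs two rows to overlap only to the extent that the summed function separates their states.

## 3 Background

### 3.1 Markov Decision Process

We consider finite state and action spaces, a known reward $r(s,a)\in[0,1]$, a known initial distribution $\mu$, a target policy $\pi_e$ and a horizon $T\ge2$. An episode $(S_0,A_0,\dots,S_{T-1},A_{T-1})$ contains $\tau\doteq T-1$ transitions, all drawn from a kernel $p(s'|s,a)$ in a known set $\mathcal P$. The return is $g\doteq\sum_{t<T}r(S_t,A_t)$, and $v(p)$ is its mean under $\pi_e$.

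Capital letters denote kernels averaged over $\pi_e$, as in $P(s,s')\doteq\sum_a\pi_e(a|s)p(s'|s,a)$. We write $\operatorname{sp}(u)\doteq\max u-\min u$, and $\operatorname{sd}$ for standard deviation. The letters $c,C$ denote positive absolute constants that may change between uses.

### 3.2 Worst-Case Variance

Let $\bar r(s)\doteq\sum_a\pi_e(a|s)r(s,a)$ and $\bar g\doteq\sum_{t<T}\bar r(S_t)$. Our reference is
$$\Phi_{\rm MC}\doteq\sup_{p\in\mathcal P}\mathbb V_{p,\pi_e}[\bar g].$$
When rewards depend only on the state, $\bar g=g$. Otherwise, the averaging removes noise that has nothing to do with the transitions and needs no model to remove.

We compare $\Phi_{\rm MC}$ with two classes of methods.

- An *unbiased design* is a behavior policy $b$, possibly history-dependent, with an estimator $X$ that is unbiased for every $p\in\mathcal P$. Let $\Phi(b,X)\doteq\sup_p\mathbb V_{p,b}[X]$, and let $\Phi^*$ be its infimum. Chen et al. (2026) minimize $\Phi(\pi_\theta,\mathrm{IS})$, where $\mathrm{IS}$ is $g$ times the product of the importance ratios.
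- A *procedure* makes $n\tau$ adaptive queries, each returning a sample from a chosen row $p(\cdot|s,a)$, and outputs any estimate $\hat v$. Let $R_n\doteq n\inf\sup_p\mathbb E(\hat v-v(p))^2$, with the infimum over procedures, and let $R_\infty\doteq\liminf_nR_n$.

Procedures include all adaptive, biased and model-based methods that use $n$ episodes. In particular, $R_n\le\Phi^*$.

### 3.3 Uncertainty Sets

A *$\delta$-ball* is a set
$$\mathcal B(k)\doteq\{k+\delta q:\ q\text{ is any transition kernel}\},$$
where $k\ge0$ has row sums $1-\delta$ and $\delta\in(0,1)$. The contamination ball around a simulator $\bar p$ is $\mathcal B((1-\delta)\bar p)$. **Throughout, $\mathcal P$ contains a $\delta$-ball.** Some such assumption is needed, since the gain can be infinite when $\mathcal P$ is a single kernel.

Several standard sets are *unions of $\delta$-balls*. One is the set of kernels whose rows lie within total variation $\delta$ of those of $\bar p$. Indeed, given such a $p$, scale the rows of $\min(p,\bar p)$ down to mass $1-\delta$ to obtain $k$. Another is the enlargement $\{(1-\delta)p_\omega+\delta q\}$ of any parametric family, convex or not. The set defined row by row by $\mathrm{KL}(\bar p\|p)\le\log\frac1{1-\delta}$ is convex and contains a $\delta$-ball.

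## 4 Bounding the Gain

In this section, we introduce a quantity $\Lambda$ that lower-bounds the error of every method. We then show that it also upper-bounds $\Phi_{\rm MC}$.

### 4.1 Restart Families

We say that $k\ge0$ has *slack* $\varepsilon$ if its rows sum to $1-\varepsilon$ and the kernel $k(s'|s,a)+\varepsilon\nu(s')$ lies in $\mathcal P$ for every state distribution $\nu$. Define
$$f_k\doteq\frac1\tau\sum_{i=1}^{\tau}\sum_{j<i}K^j\bar r,\qquad U_k\doteq(I-K)^{-1}\bar r,\qquad\Lambda\doteq\sup\frac{\varepsilon\tau}{4}\operatorname{sp}(f_k)^2,$$
where the supremum is over all $k$ with slack $\varepsilon\ge\delta/\tau$.

**Lemma 4.1 (Restart Lower Bound).** *We have $\Phi^*\ge\Lambda$, and $R_n\ge\Lambda/7$ for all $n\ge1/\delta$.*

Appendix A.2 gives the proof. The next lemma shows that $f_k$ nearly solves a Poisson equation, even when restarts are rare.

**Lemma 4.2 (Approximate Poisson Equation).** *If $k$ has slack $\varepsilon$, then $\bar r=(I-K)f_k+e$ with $\operatorname{sp}(e)\le6\operatorname{sp}(f_k)/\tau$. Consequently, if $\varepsilon\ge\delta/\tau$,*
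$$\operatorname{sp}(U_k)\le2\Big(1+\frac6{\varepsilon\tau}\Big)\sqrt{\frac\Lambda{\varepsilon\tau}}.\tag{1}$$

We prove it in Appendix A.3.

### 4.2 A Horizon-Free Limit for Balls

The adversary can use its contamination to prevent mixing, so $\Phi_{\rm MC}$ can be of order $T^2$. We must show that whenever this hurts Monte Carlo, the ball also contains kernels that hurt every method. For a stochastic matrix $\Pi$, define the overlap $o_\Pi(x,y)\doteq\sum_z\min\{\Pi(x,z),\Pi(y,z)\}$.

**Lemma 4.3 (Separated States Must Overlap).** *Let $\mathcal B(k)\subseteq\mathcal P$, $m\doteq\lfloor\delta\tau\rfloor\ge1$ and $D\doteq\delta(I-K)^{-1}$. For all states $x,y$,*
$$(U_k(x)-U_k(y))^2\le\frac{784\Lambda}{m}\max\{o_D(x,y),1/m\}.$$

The proof appears in Appendix A.4. If the futures of $x$ and $y$ barely overlap, the adversary can send each back to its own origin. This creates two long-lived phases with different rewards, which makes $\Lambda$ large. The conclusion of the lemma turns out to be enough to control the variance.

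**Lemma 4.4 (Overlap Inequality).** *Let $Z_1,\dots,Z_m$ be a finite Markov chain with kernel $\Pi$ and any initial law. If $(u(x)-u(y))^2\le L\max\{o_\Pi(x,y),1/m\}$ for all $x,y$, then $\mathbb V\big[\sum_{i\le m}u(Z_i)\big]\le7mL$.*

See Appendix A.5 for the proof. Combining these lemmas gives our main result.

**Theorem 4.5 (Horizon-Free Limit).** *Let $\mathcal P$ be a union of $\delta$-balls. For all $n\ge1/\delta$,*
$$\Phi^*\ge R_n\ge c\,\delta\,\Phi_{\rm MC}.$$
*If $\delta\tau\ge1$, then moreover*
$$\frac{\Phi_{\rm MC}}{\Phi^*}\le\frac1\delta\Big(1+C\sqrt\delta+\frac C{\delta\tau}\Big)\qquad\text{whenever }\Phi_{\rm MC}>0.$$

Appendix A.6 contains the proof. On these sets, running $\pi_e$ with no search at all already achieves an $O(1/\delta)$-approximation to the minimax variance of Chen et al. (2026).

### 4.3 General Uncertainty Sets

A general set may contain kernels with no room for contamination around them. The horizon then matters, but convexity reduces its effect exponentially.

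**Theorem 4.6 (Convex and Arbitrary Sets).** *Let $n\ge1/\delta$. If $\mathcal P$ is convex, then $R_n\ge c\,\delta\,\Phi_{\rm MC}/\log^2T$. For arbitrary $\mathcal P$, we have $R_n\ge c\,\delta\,\Phi_{\rm MC}/T$.*

The proof, in Appendix A.7, does not need rectangularity.

## 5 Isolating the Behavior Policy

A gain can come from the estimator or from the data. To separate the two, let $\mathcal P=\mathcal B(k)$ with $k=(1-\delta)\bar p$. Then $U\doteq U_k$ is the simulator's value function at discount $1-\delta$. Run $\pi_e$ and subtract the corresponding advantages:
$$X_U\doteq g-\sum_{t<T}\big(r(S_t,A_t)+(kU)(S_t,A_t)-U(S_t)\big).$$
Each subtracted term has conditional mean zero, so $X_U$ is unbiased under every kernel. Constructing it takes one linear solve. Let $\zeta\doteq\max_{s,a}(1-\max_{s'}\bar p(s'|s,a))$ measure the simulator's randomness.

**Theorem 5.1 (Near-Optimality of On-Policy Sampling).** *If $\delta\tau\ge1$, then*
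$$\Phi(\pi_e,X_U)\le C\sqrt{1+\zeta/\delta}\;R_\infty\le C\sqrt{1+\zeta/\delta}\;\Phi^*.$$

We prove this in Appendix A.8. Once the baseline is used, any change of behavior policy and estimator gains at most $O(\delta^{-1/2})$. When $\zeta\le\delta$, it gains at most a constant on every instance.

## 6 Matching Examples

The limits of Section 4 are attained by ordinary importance sampling.

**Theorem 6.1 (Tightness).** *Let $\delta\le1/2$ and $T\ge4$. For each row below, there is an instance with two actions and state-only rewards, and a behavior policy $b$, with the stated gain $\Phi_{\rm MC}/\Phi(b,\mathrm{IS})$.*

| Uncertainty set | Gain at least | Behavior policy |
|---|---|---|
| A $\delta$-ball that is also a total-variation ball | $c/\delta$ | stationary softmax |
| Convex | $c\log^2(2+\delta T)/\delta$ | history-dependent |
| Arbitrary | $cT/\delta$ | history-dependent |

*In the first row, the gain is at least $(1-o(1))/(4\delta)$ as $\delta\to0$ and $\delta T\to\infty$.*

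The constructions are in Appendices B.1–B.4. The first lies within the policy class of Chen et al. (2026), with tabular features. Together with Theorem 4.5, it places the leading constant for unbiased designs between $1/4$ and $1$. The second matches Theorem 4.6 when $T\ge\delta^{-2}$.

**Theorem 6.2 (Value of Off-Policy Data).** *Let $\delta\le1/2$ and $\delta\tau\ge1$. There is a contamination ball on three states such that, for all large $n$, every estimator based on $n$ on-policy episodes has worst-case mean squared error at least $c\sqrt\delta\,\tau/n$. With $n$ episodes of a fixed behavior policy, error $C\delta\tau/n$ is achievable.*

Appendix B.5 proves this. Hence the factor $\delta^{-1/2}$ from Theorem 5.1 cannot be improved by any on-policy estimator.

## 7 Conclusion

We have determined how far the objective of robust behavior policy search can be lowered. On standard balls, the largest possible gain is $\Theta(1/\delta)$. On contamination balls with long episodes, off-policy data account for at most $\Theta(\delta^{-1/2})$ of it.

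These results compare worst cases, so larger gains at a particular kernel remain possible. They also require that contamination can reach every state, and we have not optimized the constants $c,C$. Two cases remain open: the exact logarithmic factor for convex sets when $T<\delta^{-2}$, and whether convex rectangular sets need one at all.

## References

- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chen, C., Liu, S. D., Luo, L., Chandra, R., Jiang, N., and Zhang, S. (2026). Robust data-collection policy learning for low-variance online policy evaluation. arXiv:2608.24146.
- Dobrushin, R. (1956). Central limit theorem for nonstationary Markov chains I, II. *Theory Probab. Appl.*
- Douglas, C., Persson, J., and Provost, F. (2026). Logging policy design for off-policy evaluation. arXiv:2605.15108.
- Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10.
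- Hanna, J. P., Thomas, P. S., Stone, P., and Niekum, S. (2017). Data-efficient policy evaluation through behavior policy search. *ICML*.
- Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- Liu, S., Chen, C., and Zhang, S. (2025). Doubly optimal policy evaluation for reinforcement learning. *ICLR*.
- Liu, S. and Zhang, S. (2024). Efficient policy evaluation with offline data informed behavior policy design. *ICML*.
- Maxwell, M. and Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. *Ann. Probab.* 28.
- Mukherjee, S., Hanna, J. P., and Nowak, R. (2022). ReVar: Strengthening policy evaluation via reduced variance sampling. *UAI*.
- Peligrad, M. and Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* 33.
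- Wang, Y.-X., Agarwal, A., and Dudík, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.
- Zhong, R., Zhang, D., Schäfer, L., Albrecht, S. V., and Hanna, J. P. (2022). Robust on-policy sampling for data-efficient policy evaluation in reinforcement learning. *NeurIPS*.

## A Proofs

### A.1 Standard Facts

**Spans.** A random variable confined to an interval of length $w$ has standard deviation at most $w/2$. If $K\ge0$ has row sums $1-\varepsilon$, then $\operatorname{sp}(Ku)\le(1-\varepsilon)\operatorname{sp}(u)$.

**Martingales.** Extend the on-policy chain beyond the horizon, and let $M(u)\doteq\sum_{t<T}(u(S_{t+1})-Pu(S_t))$. If $\bar r=(I-P)u+e$, then
$$\bar g=M(u)+u(S_0)-u(S_T)+\sum_{t<T}e(S_t).\tag{2}$$
We use two bounds:
$$\mathbb EM(u)^2\le\tfrac T4\operatorname{sp}(u)^2,\qquad\mathbb EM(u)^2\le\tfrac14\operatorname{sp}(u)^2+T\operatorname{sp}(u)\operatorname{sp}(u-Pu).\tag{3}$$
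The first follows by summing conditional variances. For the second, shift $u$ so that $|u|\le\operatorname{sp}(u)/2$. The same sum equals
$$\mathbb Eu(S_T)^2-\mathbb Eu(S_0)^2+\sum_{t<T}\mathbb E[(u-Pu)(u+Pu)(S_t)].$$
The function $u-Pu$ is nonnegative at a maximizer of $u$ and nonpositive at a minimizer. Hence $|u-Pu|\le\operatorname{sp}(u-Pu)$, and the bound follows.

**Two-point bounds.** The affinity of two densities $a_\pm$ is $\rho\doteq\int\sqrt{a_+a_-}$. Suppose corresponding rows of two kernels $p_\pm$ have affinity at least $1-\gamma$. Integrating out the answers from last to first shows that transcripts of $N$ adaptive queries have affinity $\rho\ge(1-\gamma)^N\ge1-N\gamma$.

Let $\Delta\doteq|v(p_+)-v(p_-)|$. Pointwise minimization over $\hat v$, followed by Cauchy–Schwarz, gives
$$\max_\pm\mathbb E_\pm(\hat v-v(p_\pm))^2\ge\frac{\Delta^2}2\int\frac{a_+a_-}{a_++a_-}\ge\frac{\Delta^2\rho^2}4.\tag{4}$$
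In particular, the error is at least $\Delta^2/9$ when $N\gamma\le1/3$.

Now let $X$ be unbiased with variance at most $\Phi$ under both kernels, and let $\bar v$ be the midpoint of $v(p_\pm)$. Then $\Delta=|\int(X-\bar v)(\sqrt{a_+}+\sqrt{a_-})(\sqrt{a_+}-\sqrt{a_-})|$, so Cauchy–Schwarz gives
$$\Delta^2\le(4\Phi+\Delta^2)\cdot2(1-\rho).\tag{5}$$

### A.2 Proof of Lemma 4.1

Fix $k$ with slack $\varepsilon\ge\delta/\tau$ and $f_k$ nonconstant. Under $k+\varepsilon\nu$, induction shows that $S_t$ has law $\mu K^t+\varepsilon\sum_{j<t}\nu K^j$. Thus
$$v(k+\varepsilon\nu)=\sum_{t<T}\mu K^t\bar r+\varepsilon\tau\,\nu f_k.$$
Let $\nu_\pm$ put mass $(1\pm\beta)/2$ on a maximizer of $f_k$ and the rest on a minimizer. The kernels $k+\varepsilon\nu_\pm$ have $\Delta=\varepsilon\tau\beta\operatorname{sp}(f_k)$. By Cauchy–Schwarz, their rows have affinity at least $1-\gamma$, where $\gamma=\varepsilon(1-\sqrt{1-\beta^2})\le\varepsilon\beta^2$.

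For one episode, $2(1-\rho)\le(1+o(1))\varepsilon\tau\beta^2$ as $\beta\to0$. Then (5) gives $\Phi^*\ge\varepsilon\tau\operatorname{sp}(f_k)^2/4$.

For procedures, take $\beta^2=1/(3n\tau\varepsilon)$, which is at most $1$ because $n\ge1/\delta$. Then (4) gives $R_n\ge\varepsilon\tau\operatorname{sp}(f_k)^2/27$. Taking the supremum over $k$ proves both claims. ∎

### A.3 Proof of Lemma 4.2

Write $f=f_k$, $W_i\doteq\sum_{j<i}K^j\bar r$ and $\bar K\doteq\frac1\tau\sum_{i=1}^\tau K^i$. Averaging $(I-K)W_i=\bar r-K^i\bar r$ over $i=1,\dots,\tau$ gives $\bar r=(I-K)f+e$ with $e=KW_\tau/\tau$. Applying $\sum_{j<i}K^j$ to this identity gives
$$W_i=(I-K^i)f+\frac1\tau\sum_{j=1}^iK^jW_\tau.$$
Take the case $i=\tau$ and subtract the average over $i$:
$$W_\tau-f=(\bar K-K^\tau)f+\frac1{\tau^2}\sum_{j=1}^\tau(j-1)K^jW_\tau.$$
The last coefficients are nonnegative and sum to less than $1/2$. Hence $\operatorname{sp}(W_\tau)\le3\operatorname{sp}(f)+\operatorname{sp}(W_\tau)/2$, and so $\operatorname{sp}(e)\le6\operatorname{sp}(f)/\tau$.

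Finally, $U_k=f+\sum_{j\ge0}K^je$ has span at most $\operatorname{sp}(f)+\operatorname{sp}(e)/\varepsilon$. The definition of $\Lambda$ gives (1). ∎

### A.4 Proof of Lemma 4.3

The matrix $D$ is stochastic. Put $\eta\doteq o_D(x,y)$, $\lambda\doteq\max\{\eta,1/m\}$ and $B\doteq\{s:D(x,s)>D(y,s)\}$. Then $D(x,B)-D(y,B)=1-\eta$. Let $z(s)=x$ for $s\in B$ and $z(s)=y$ otherwise, and define
$$k'(s'|s,a)\doteq k(s'|s,a)+(1-\lambda)\delta\,\mathbf 1\{s'=z(s)\}.$$
Because $\mathcal B(k)\subseteq\mathcal P$, this kernel has slack $\lambda\delta\ge1/\tau$. By (1), the function $U'\doteq U_{k'}$ satisfies $\operatorname{sp}(U')\le14\sqrt{\Lambda/(\lambda\delta\tau)}$.

The equation $U'=\bar r+KU'+(1-\lambda)\delta\,U'\circ z$ gives $U'=U_k+(1-\lambda)D(U'\circ z)$. Evaluating at $x$ and $y$ and subtracting,
$$U_k(x)-U_k(y)=\big(1-(1-\lambda)(1-\eta)\big)\big(U'(x)-U'(y)\big).$$
The first factor lies in $[0,2\lambda]$. Therefore $(U_k(x)-U_k(y))^2\le784\lambda\Lambda/(\delta\tau)\le784\lambda\Lambda/m$. ∎

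### A.5 Proof of Lemma 4.4

Let $F\doteq\max_i\mathbb V[\sum_{j=i}^mu(Z_j)]$ and $V_i(x)\doteq\mathbb E[\sum_{j=i+1}^mu(Z_j)\mid Z_i=x]$. For $i<m$, let $\sigma_i^2(x)$ be the variance of $h_i\doteq u+V_{i+1}$ under $\Pi(x,\cdot)$, and let $\sigma_m=0$. The law of total variance gives
$$\sum_i\mathbb E\sigma_i^2(Z_i)\le F,\qquad\mathbb V[V_i(Z_i)]\le F.$$

For $i<m$ we have $V_i=\Pi h_i$, and for every $z$,
$$(V_i(x)-V_i(y))^2\le2(h_i(z)-V_i(x))^2+2(h_i(z)-V_i(y))^2.$$
Summing against $\min\{\Pi(x,z),\Pi(y,z)\}$ yields $o_\Pi(x,y)(V_i(x)-V_i(y))^2\le2\sigma_i^2(x)+2\sigma_i^2(y)$. This also holds for $i=m$, since $V_m=0$. The hypothesis now implies
$$(u(x)-u(y))^2(V_i(x)-V_i(y))^2\le L\Big(2\sigma_i^2(x)+2\sigma_i^2(y)+\frac{(V_i(x)-V_i(y))^2}m\Big).$$
Take $x,y$ to be independent copies of $Z_i$. By Jensen's inequality,
$$2\big|\operatorname{Cov}(u(Z_i),V_i(Z_i))\big|=\big|\mathbb E(u(x)-u(y))(V_i(x)-V_i(y))\big|\le\sqrt{L\big(4\mathbb E\sigma_i^2(Z_i)+2F/m\big)}.$$
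By Cauchy–Schwarz, these bounds sum over $i$ to at most $\sqrt{6mLF}$.

The variance of each suffix sum equals the sum of $\mathbb V[u(Z_i)]+2\operatorname{Cov}(u(Z_i),V_i(Z_i))$ over that suffix. Since $\operatorname{sp}(u)^2\le L$, we obtain $F\le mL/4+\sqrt{6mLF}$. This forces $F\le7mL$. ∎

### A.6 Proof of Theorem 4.5

Fix $p=k+\delta q$ with $\mathcal B(k)\subseteq\mathcal P$.

**Case $\delta\tau<1$.** Lemma 4.2 gives $\bar r=(I-P)f_k+(\delta Qf_k+e)$, and the last term has span at most $7\operatorname{sp}(f_k)/\tau$. By (2), (3) and $T\le2\tau$,
$$\operatorname{sd}(\bar g)\le(\sqrt T/2+1+7)\operatorname{sp}(f_k)\le18\sqrt{\Lambda/\delta}.$$

**Case $\delta\tau\ge1$.** Let $U\doteq U_k$ and $w\doteq\operatorname{sp}(U)$. By (1), $w\sqrt{\delta T}\le C\sqrt\Lambda$. We claim that
$$\operatorname{sd}\big(\bar g-M(U)\big)\le C\sqrt\Lambda.\tag{6}$$
Let $u$ be $U$ shifted so that $|u|\le w/2$. Since $\bar r=(I-P)U+\delta QU$ and $\operatorname{sd}(U(S_0)-U(S_T))\le w$, identity (2) reduces (6) to bounding the standard deviation of $Y\doteq\delta\sum_{t<T}Qu(S_t)$.

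Generate the chain using independent Bernoulli$(\delta)$ variables $B_t$. The transition at time $t$ follows $Q$ if $B_t=1$, and $K/(1-\delta)$ otherwise. Let $Z_1,Z_2,\dots$ be the states entered by the transitions with $B_t=1$. They form a Markov chain with kernel $\Pi=DQ$. Applying a common kernel cannot decrease overlap, so $o_\Pi\ge o_D$. With $m=\lfloor\delta\tau\rfloor$, Lemmas 4.3 and 4.4 give
$$\mathbb V\Big[\sum_{i\le m}u(Z_i)\Big]\le7\cdot784\,\Lambda.$$

Let $N\doteq\sum_{t<T}B_t$ and $Y'\doteq\sum_{t<T}B_tu(S_{t+1})=\sum_{i\le N}u(Z_i)$. The difference $Y'-Y$ is a martingale sum with second moment at most $\delta Tw^2/4$. Also,
$$\Big|Y'-\sum_{i\le m}u(Z_i)\Big|\le\frac w2|N-m|,\qquad\|N-m\|_2\le\sqrt{\delta T}+2.$$
Both errors have $L^2$ norm at most $C\sqrt\Lambda$, which proves (6).

Combining (6) with (1) and (3),
$$\operatorname{sd}(\bar g)\le\sqrt{\frac T\tau}\Big(1+\frac6{\delta\tau}\Big)\sqrt{\frac\Lambda\delta}+C\sqrt\Lambda.$$
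Both statements follow by taking the supremum over $p$ and applying Lemma 4.1. ∎

### A.7 Proof of Theorem 4.6

Fix $\mathcal B(k)\subseteq\mathcal P$ and any $p\in\mathcal P$. By Lemma 4.1, it suffices to bound $\mathbb V_{p,\pi_e}[\bar g]$ in terms of $\Lambda$.

**Arbitrary sets.** Lemma 4.2 gives $\operatorname{sp}(\bar r)\le8\operatorname{sp}(f_k)$. Hence $\mathbb V[\bar g]\le16T^2\operatorname{sp}(f_k)^2\le128T\Lambda/\delta$.

**Convex sets.** Let $J\doteq\lfloor\log_4\tau\rfloor$ and $a\doteq2\sqrt{\Lambda/(\delta\tau)}$. For $0\le j\le J$, convexity shows that $k_j\doteq(1-4^{-j})p+4^{-j}k$ has slack $4^{-j}\delta\ge\delta/\tau$. So $f_j\doteq f_{k_j}$ has span at most $a2^j$. Since $P-K_j=4^{-j}(P-K)$, Lemma 4.2 gives
$$\bar r=(I-P)f_j+e_j,\qquad\operatorname{sp}(e_j)\le(2\cdot4^{-j}+6/\tau)\,a2^j\le8a2^{-j}.$$
For $j\ge1$, the difference $d_j\doteq f_j-f_{j-1}$ has span at most $\frac32a2^j$. Moreover, $(I-P)d_j=e_{j-1}-e_j$ has span at most $24a2^{-j}$. The second bound in (3) gives $\mathbb EM(d_j)^2\le37Ta^2$, and the first gives $\mathbb EM(f_0)^2\le Ta^2/4$.

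Now apply (2) with $f_J=f_0+\sum_jd_j$. Using $\sqrt T/2\le2^J\le\sqrt T$,
$$\operatorname{sd}(\bar g)\le a\sqrt T\big(\tfrac12+\sqrt{37}J\big)+a2^J+4aT2^{-J}\le10(J+1)a\sqrt T.$$
Thus $\Phi_{\rm MC}\le800(J+1)^2\Lambda/\delta$. ∎

### A.8 Proof of Theorem 5.1

Fix $p=k+\delta q$. The variance of $X_U$ is continuous in $p$, so we may assume that $q>0$ everywhere. Split $M(U)=M_{\rm act}+M_{\rm tr}$, where
$$M_{\rm act}\doteq\sum_{t<T}\big(pU(S_t,A_t)-PU(S_t)\big),\qquad M_{\rm tr}\doteq\sum_{t<T}\big(U(S_{t+1})-pU(S_t,A_t)\big).$$
Using $U=\bar r+KU$, we have
$$X_U=M_{\rm tr}+\delta\sum_{t<T}\big(qU(S_t,A_t)-QU(S_t)\big)+\big(\bar g-M(U)\big).$$
Let $w\doteq\operatorname{sp}(U)$. The middle term is a martingale sum with variance at most $T\delta^2w^2/4\le C\Lambda$, and the last term is bounded by (6). Since $\Lambda\le7R_\infty$, it remains to bound $M_{\rm tr}$.

Let $\sigma(s,a)$ be the standard deviation of $U$ under $p(\cdot|s,a)$. That row puts mass at least $1-\zeta-\delta$ on one state, so $\sigma\le w\sqrt{\zeta+\delta}$. Hence
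$$\mathbb EM_{\rm tr}^2\le w\sqrt{\zeta+\delta}\;\Sigma,\qquad\text{where }\Sigma\doteq\sum_{t<T}\mathbb E\sigma(S_t,A_t).\tag{7}$$

Define $h(s,a,s')\doteq(U(s')-pU(s,a))/\sigma(s,a)$, with $h=0$ where $\sigma=0$. For small $|\beta|$, the kernel $p(1+\beta h)$ lies in $\mathcal P$. Let $v'$ be the derivative of its value at $\beta=0$.

The likelihood-ratio formula gives $v'=\operatorname{Cov}(\bar g,N)$, where $N\doteq\sum_{t<T}h(S_t,A_t,S_{t+1})$ is a martingale sum with variance at most $T$. Orthogonality of increments gives $\operatorname{Cov}(M_{\rm act},N)=0$ and $\operatorname{Cov}(M_{\rm tr},N)=\Sigma$. By (6),
$$\Sigma\le|v'|+C\sqrt{T\Lambda}.$$

The rows of $p(1\pm\beta h)$ have affinity at least $1-\beta^2$, and their values differ by $2\beta|v'|+o(\beta)$. Take $\beta^2=1/(3n\tau)$ in (4) and let $n\to\infty$. This gives $R_\infty\ge4v'^2/(27\tau)$, and therefore $\Sigma\le C\sqrt{\tau R_\infty}$. Substituting this and $w\le C\sqrt{R_\infty/(\delta\tau)}$ into (7) completes the proof. ∎

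## B Constructions

### B.1 From Control Variates to Behavior Policies

In Appendices B.2–B.4, the actions are $\pm1$, the target policy is uniform, and $r(s)=\frac12+\kappa\psi(s)$ for a function $\psi$ and a small $\kappa>0$. Given coefficients $\xi_t$ determined by the history up to $S_t$, define
$$G\doteq\sum_{t<T}\psi(S_t),\qquad G_\xi\doteq G-\sum_{t<T}\xi_tA_t.$$
Let $b$ choose action $a$ with probability $\frac12(1+2\kappa\xi_ta/T)$. Uniformly over the finitely many trajectories,
$$\mathrm{IS}=\Big(\frac T2+\kappa G\Big)\prod_{t<T}\Big(1+\frac{2\kappa\xi_tA_t}T\Big)^{-1}=\frac T2+\kappa G_\xi+O(\kappa^2).$$
The likelihood ratio between $b$ and $\pi_e$ is $1+O(\kappa)$ and does not depend on $p$. Therefore
$$\lim_{\kappa\to0}\frac{\Phi_{\rm MC}}{\Phi(b,\mathrm{IS})}=\frac{\sup_p\mathbb V_{p,\pi_e}[G]}{\sup_p\mathbb V_{p,\pi_e}[G_\xi]}.\tag{8}$$
To prove Theorem 6.1, it suffices to lower-bound (8) in each case. If $\xi_t$ is a fixed function of $S_t$, then $b$ is stationary with full support, and so it is a tabular softmax policy.

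### B.2 Balls

In both cases below, $\mathcal P$ is the contamination ball around a deterministic simulator. It coincides with the total-variation ball of radius $\delta$.

**Case $\delta\tau\ge1$.** The states are $\pm1$, with $S_0=1$, and the simulator moves to the state equal to the action. Take $\psi(s)=s$ and $\xi_t=1$. Under the simulator, $\mathbb V[G]=\tau$.

Under any $p\in\mathcal P$, we have $G_\xi=1-A_\tau+\sum_{t<\tau}Y_t$, where $Y_t\doteq S_{t+1}-A_t$. Here $\mathbb E|Y_t|\le2\delta$ and $\mathbb EY_t^2\le4\delta$. The function $\mathbb E[Y_t\mid S_t=\cdot\,]$ takes values in $[-\delta,\delta]$. The rows of $P$ share mass $1-\delta$, so $P$ shrinks spans by a factor $\delta$. Hence $|\operatorname{Cov}(Y_t,Y_{t+j})|\le4\delta^{j+1}$ for $j\ge1$, and
$$\mathbb V[G_\xi]\le1+4\delta\tau\,\frac{1+\delta}{1-\delta}.$$
So (8) is at least $1/(13\delta)$, and it is at least $(1-o(1))/(4\delta)$ in the stated limit.

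**Case $\delta\tau<1$.** Add a clock. The states are $(i,y)\in\{0,\dots,\tau\}\times\{-1,0,1\}$, starting from $(0,0)$. The simulator moves to $(i+1,a)$ if $i<\tau$, and to $(\tau,0)$ otherwise. Take $\psi=y$ and $\xi=\mathbf 1\{i<\tau\}$. Again $\mathbb V[G]=\tau$ under the simulator.

Write $G_\xi=\sum_{t<\tau}(\psi(S_{t+1})-\xi_tA_t)-\xi_\tau A_\tau$. If $N\sim\mathrm{Bin}(\tau,\delta)$ transitions are contaminated, then $|G_\xi|\le3N$. Thus $\mathbb EG_\xi^2\le18\delta\tau$, and (8) is at least $1/(18\delta)$. ∎

### B.3 Convex Sets

If $\delta T<64$, use Appendix B.2. Otherwise, let $J\ge1$ be the largest integer with $4^{J+2}\le\delta T$.

**The instance.** There are $J$ inventories, with capacities $2,4,\dots,2^J$, all driven by the same action. A state is either a vector $y\in\prod_{j=1}^J\{1,\dots,2^j\}$ or a sink $\bot$. The initial state is uniform over the vectors. The map $\mathrm{next}(y,a)$ adds $a$ to every coordinate and clips it to its range, and $\mathrm{next}(\bot,a)=\bot$. Let $p^*$ follow this map, and let $\bar p$ always move to $\bot$. Take
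$$\mathcal P\doteq\{(1-\lambda)p^*+\lambda(1-\delta)\bar p+\lambda\delta q:\ \lambda\in[0,1],\ q\text{ any kernel}\}.$$
This is the convex hull of $p^*$ and a $\delta$-ball.

With $L=2^j$, define
$$\varphi_j(y)\doteq-L\cos\frac{\pi(y_j-\frac12)}L,\qquad\psi_j\doteq\Big(1-\cos\frac\pi L\Big)\varphi_j,\qquad\chi_j(y)\doteq L\sin\frac\pi L\,\sin\frac{\pi(y_j-\frac12)}L.$$
Set all three to zero at $\bot$, and let $\psi\doteq\sum_j\psi_j$. Then $|\varphi_j|\le2^j$ and $|\psi_j|\le5\cdot2^{-j}$. The formula for $\varphi_j$ takes equal values at $y_j=0,1$ and at $y_j=L,L+1$, so clipping does not affect it. The addition formula for cosine gives
$$\psi_j(s)-a\chi_j(s)=\varphi_j(s)-\varphi_j(\mathrm{next}(s,a)).\tag{9}$$

**Monte Carlo has large variance.** Under $p^*$, each coordinate stays uniformly distributed. Hence $\mathbb E\chi_j(S_t)=2\cos(\pi/2^{j+1})\ge\sqrt2$. By (9), $G$ differs from the martingale sum $\sum_tA_t\sum_j\chi_j(S_t)$ by at most $2^{J+2}\le\sqrt T$. That sum has variance at least $2TJ^2$, so
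$$\operatorname{sd}(G)\ge(\sqrt2J-1)\sqrt T\ge0.4\,J\sqrt T.\tag{10}$$

**The control variate.** Split the episode into maximal *runs* within which $S_{t+1}=\mathrm{next}(S_t,A_t)$. Let $\mathrm{age}_t$ be the time since the current run began, and take
$$\xi_t\doteq\sum_{j:\,4^j\le\mathrm{age}_t}\chi_j(S_t).$$
A run in $\bot$ contributes zero to $G_\xi$. Consider any other run, of length $\ell$. Coordinate $j$ contributes at most $5\cdot2^{-j}$ in absolute value in each of the first $\min\{\ell,4^j\}$ steps. By (9), any remaining steps telescope to at most $2\cdot2^j$. The absolute contribution of the run is therefore at most
$$7\sum_{j=1}^J\min\{2^j,\ell2^{-j}\}\le28\min\{\sqrt\ell,2^J\}.$$

**Its variance is small on all of $\mathcal P$.** If $\lambda=0$, there is one run, and $G_\xi^2\le C4^J\le C\delta T$. Suppose $\lambda>0$. Label the transitions independently as *follow*, *reset* or *jump*, with probabilities $1-\lambda$, $\alpha\doteq\lambda(1-\delta)\ge\lambda/2$ and $\lambda\delta$. These use $p^*$, $\bar p$ and $q$, respectively.

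Cut the episode into *blocks* at the resets. Each run outside $\bot$ lies within one block and begins at time $0$ or just after a jump. By Cauchy–Schwarz, the squared contribution of a block with length $\ell$ and $N$ jumps is at most
$$C\big(4^J\mathbf 1\{\text{first block}\}+N\ell\big).\tag{11}$$
Every block except the first starts at $\bot$. Given the labels, the block contributions are thus independent. The law of each depends only on its own labels and on whether it is first.

Change the label of transition $t$ to *follow*, and consider the block that contains this transition. Let $\ell_t$ be its length, $N_t$ its number of jumps, and $I_t$ the indicator that it is first. These variables are independent of the original label of $t$, and
$$\mathbb EI_t=(1-\alpha)^t,\qquad\mathbb E\ell_t\le\frac2\alpha,\qquad\mathbb E[N_t\ell_t]\le4\lambda\delta\sum_{i\ge1,\,j\ge0}(1-\alpha)^{\max\{i,j\}-1}=\frac{8\lambda\delta}{\alpha^2}.$$
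The last bound counts pairs consisting of a jump at distance $i$ from transition $t$ and a time at distance $j$ from $\{t,t+1\}$. Both lie in the block only if at least $\max\{i,j\}-1$ other specified transitions are not resets.

Conditional independence and (11) give
$$\mathbb E\,\mathbb V[G_\xi\mid\text{labels}]\le C\Big(4^J+\sum_t\lambda\delta\,\mathbb E\ell_t\Big)\le C\delta T.$$

It remains to bound the variance of $h\doteq\mathbb E[G_\xi\mid\text{labels}]$. We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). It states that if $h$ and the $h_t$ are square-integrable functions of independent variables, and $h_t$ does not depend on the $t$-th variable, then $\mathbb V[h]\le\sum_t\mathbb E(h-h_t)^2$.

Let $h_t$ be $h$ with label $t$ set to *follow*. Relative to this labeling, a reset at $t$ splits one block and a jump at $t$ adds one jump to it. All other blocks are unchanged. By (11),
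$$\mathbb V[h]\le C\sum_t\Big(\lambda4^J\,\mathbb EI_t+\lambda\,\mathbb E[N_t\ell_t]+\lambda\delta\,\mathbb E\ell_t\Big)\le C(4^J+\delta T)\le C\delta T.$$
So $\mathbb V[G_\xi]\le C\delta T$ throughout $\mathcal P$. Together with (10), this shows that (8) is at least $cJ^2/\delta\ge c\log^2(2+\delta T)/\delta$. ∎

### B.4 Arbitrary Sets

Let $m\doteq\lfloor T/2\rfloor$. The states are $0,\dots,m,s_+,s_-,\bot$, with $S_0=0$. The kernel $p^*$ moves from $i$ to $i+1$ for $i<m$, moves from $m$ to $s_a$, and fixes the other states. Let $\bar p$ always move to $\bot$, and take $\mathcal P\doteq\{p^*\}\cup\mathcal B((1-\delta)\bar p)$.

Set $\psi(s_\pm)=\pm1$, and $\psi=0$ elsewhere. Set $\xi_m\doteq(\tau-m)\mathbf 1\{S_i=i\text{ for all }i\le m\}$, and $\xi_t=0$ at all other times.

Under $p^*$, we have $\mathbb V[G]=(\tau-m)^2\ge T^2/16$ and $G_\xi=0$. Under any kernel in the ball, each transition enters $\bot$ with probability at least $1-\delta$. Thus $\mathbb E\xi_m^2\le T^2\delta^m\le C\delta T$. Also $|\operatorname{Cov}(\psi(S_t),\psi(S_{t+j}))|\le2\delta^{j+1}$ for $j\ge0$. Hence $\mathbb V[G_\xi]\le C\delta T$, and (8) is at least $cT/\delta$. This completes the proof of Theorem 6.1. ∎

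### B.5 Proof of Theorem 6.2

The states are $-1,0,1$, with $S_0=0$ and $r(s)=(1+s)/2$. In the simulator, a *quiet* action moves to $0$, and a *noisy* action moves to $\pm1$ with equal probability. The target policy takes the noisy action with probability $\alpha\doteq\sqrt\delta$. Let $\mathcal P$ be the contamination ball around this simulator.

**On-policy data.** Let $p_\pm$ send the noisy action to state $1$ with probability $(1\pm\beta)/2$, and to state $-1$ otherwise. Take $\beta^2=1/(3n\tau\alpha)$. For large $n$ we have $\beta\le\delta$, so both kernels lie in $\mathcal P$. Their values differ by $\tau\alpha\beta$. Each on-policy step, consisting of an action and a successor, has affinity at least $1-\alpha\beta^2$. By (4), the mean squared error is at least $\tau\alpha/(27n)$.

**Off-policy data.** Choose actions uniformly. At each time $1\le t<\tau$, each state-action pair has probability at least $1/16$. Since $\tau\ge2$, each pair yields at least $\tau/32$ observed successors per episode in expectation. By Hoeffding's inequality across episodes, all six pairs yield at least $N\doteq\lfloor n\tau/64\rfloor$ successors, except with probability $6e^{-cn}$.

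On failure, output $0$. Otherwise, form the empirical kernel $\hat p$ from the first $N$ successors of each pair, and output $v(\hat p)$. For the analysis, draw an infinite i.i.d. list of successors for each pair in advance, so that $\hat p$ is always defined.

Quiet rows put mass at least $1-\delta$ on one state, and noisy rows have weight $\alpha$ in $P$. Hence, for each $s$,
$$\mathbb E\|\hat P(s,\cdot)-P(s,\cdot)\|_1^2\le C(\delta+\alpha^2)/N\le C\delta/N.$$
The rows of $P$ share mass $1-\delta$, so $V_i\doteq\sum_{j<i}P^j\bar r$ has span at most $2$. By telescoping,
$$v(\hat p)-v(p)=\sum_{t<\tau}\mu\hat P^t(\hat P-P)V_{\tau-t}.$$
The mean squared error is therefore at most $C\tau^2\delta/N+6T^2e^{-cn}$, uniformly over $\mathcal P$. For large $n$, this is at most $C\delta\tau/n$. ∎
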